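# Three Rating Levels Can Break the Low Rank Assumption in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized ranking models, such as Factorization RankSVM, in which every user combines the same $k$ basic ranking functions. One may hope that a small $k$ fits graded ratings whenever it fits each binary problem obtained by thresholding them. We show that this fails with three rating levels. For every fixed $\epsilon\in(0,1)$ and all large $n$, there are ratings of $n$ items by $n^2$ users whose two binary problems are solved exactly at rank $O(1/\epsilon^2)$. Yet no model of rank at most $n^{1-\epsilon}$ improves on the average pairwise loss of the zero model by more than an $o(1)$ fraction. This holds for every nonnegative convex loss and every choice of item features. Conversely, if both binary problems have rank at most a fixed $r\ge2$, then rank $O(n^{1-1/r}\log^3 n)$ orders all pairs correctly. Finally, the gap opens at $r=2$, where exact ordering can require rank $\Omega(n^{1/3})$. The lower bounds concern convex losses and exact ordering, and do not give a constant 0/1 error.

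## 1. Introduction

Low rank models are a standard way to learn many ranking functions at once. Factorization RankSVM (Cheng et al., 2018) learns $k$ basic functions of the item features, gives each user a linear combination of them, and minimizes a squared hinge loss over pairwise comparisons. Its running time bound grows with $k$, and its generalization bound grows with the nuclear norm of the model. Both are most useful when a model of small rank or norm has small loss.

However, it is not clear how much this assumption demands. Cheng et al. distinguish their method from Bayesian Personalized Ranking (Rendle et al., 2009) partly by its use of explicit ratings in place of implicit 0/1 feedback. A method for 0/1 feedback only has to separate one set of items per user from the rest. A rating is determined by a few such sets, one for each threshold of the scale. It is therefore natural to try to extend the guarantees to all ratings whose thresholded problems have low rank, perhaps with the neural item features that Cheng et al. propose as future work.

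We show that such an extension can cost nearly full rank. The obstacle is that one score must place the top items above the middle ones and the bottom items below them. This bounds the middle scores on both sides, a constraint that neither binary problem has.

We prove the following results, where $n$ is the number of items.

- We construct three-level ratings for $T=n^2$ users whose binary problems have rank $O(1/\epsilon^2)$. For fixed $\epsilon$ and large $n$, every model of rank at most $n^{1-\epsilon}$ leaves almost all users with a $1-o(1)$ fraction of the convex loss of the zero model (Theorem 1).
- For the hinge and squared hinge losses and features of norm at most one, the average loss on these ratings remains $1-o(1)$ up to nuclear norm $\sqrt T\,n^{1-\epsilon}$ (Corollary 1).
- We show that rank $O(n^{1-1/r}\log^3n)$ suffices whenever the binary problems have rank at most a fixed $r\geq 2$. So the $\epsilon$ in the exponent cannot be removed (Theorem 2).
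- We locate the start of the gap. For exact ordering, rank 4 suffices when $r=1$, while an explicit example with $r=2$ needs rank $\Theta(n^{1/3})$ (Theorem 3).

## 2. Related Work

**Low rank ranking.** Collaborative ranking (Park et al., 2015) and Bayesian Personalized Ranking learn a free vector for each item, while Factorization RankSVM computes it from features. Our lower bounds cover both choices. Splitting an ordinal label into binary problems is a classical alternative (Frank & Hall, 2001).

**Monotone rank and sign rank.** The least rank that preserves each user's order is called the monotone rank. The closest work is that of Lienkaemper (2024), who bounds it below by the sign ranks of a threshold matrix and a difference matrix. With Forster's theorem (Forster, 2002), this gives $\sqrt n-1$ for an example built from a Hadamard matrix. Weller et al. (2025) and Agarwal et al. (2026) use sign rank to limit embeddings for binary relevance. On our main example these sign ranks are bounded independently of $n$ (Section 5). Jayaram et al. (2026) prove dimension bounds for approximating score values, whereas our ratings prescribe only an order.

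**Antipodal sets.** Suppose that for each ordered pair of items some user rates the first top, the second bottom, and all others middle. The item vectors must then form an antipodal set, so the rank is at least $\log_2 n$ (Danzer & Grünbaum, 1962), although both binary problems have rank 2. We know of no earlier polynomial gap on a bounded rating scale.

**Techniques.** Combining a dual witness with a spectral estimate follows the pattern matrix method (Sherstov, 2011). Nearly orthogonal functions of one-dimensional projections appear in statistical query bounds (Diakonikolas et al., 2017). We use the row reweighting theorem of Cohen et al. (2015) and an inequality of Rudelson & Vershynin (2006). Theorem 2 uses the orderings of Chazelle & Welzl (1989), as Alon et al. (2016) did for sign rank. Theorem 3 draws on discrepancy arguments for halfplanes (Chazelle et al., 1995; Hatami et al., 2020).

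Table 1 compares the examples.

*Table 1.* Rank lower bounds for $n$ items.

| | Theorem 1 | Theorem 3 | Hadamard | Antipodal |
|---|---|---|---|---|
| Rank of the binary problems | $O(1/\epsilon^2)$ | $\le2$ | $\ge\sqrt n-1$ | $2$ |
| Lower bound for one model | $n^{1-\epsilon}$ | $\Omega(n^{1/3})$ | $\sqrt n-1$ | $\log_2n$ |
| Requirement on the model | nontrivial convex loss | exact order | exact order | exact order |

## 3. Problem Setting

There are $T$ users, $n$ items and a rating matrix $R\in\{-1,0,1\}^{T\times n}$ with rows $R_i$. Let $A_i$, $B_i$ and $C_i$ be the items that user $i$ rates $1$, $-1$ and $0$, and let $Q_i=A_i\cup B_i$. The comparisons of user $i$ are $\Omega_i=\{(j,l):R_{ij}>R_{il}\}$. A score vector $f\in\mathbb R^n$ has loss

$$L_i(f)=\frac1{|\Omega_i|}\sum_{(j,l)\in\Omega_i}\ell(f_j-f_l).$$

We call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex and normalized so that $\ell(0)=1$. Examples are the hinge loss $(1-t)_+$, its square, and the logistic loss $\log_2(1+e^{-t})$. The zero model has loss 1.

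Given features $x_j\in\mathbb R^D$ and weights $W=UV^\top$ with columns $w_i$, Factorization RankSVM assigns the scores $\langle w_i,x_j\rangle$. If $U$ has $k$ columns, all score vectors lie in one subspace $S\subseteq\mathbb R^n$ of dimension at most $k$. We allow *every* such subspace. This includes any nonlinear feature map, even one chosen with full knowledge of $R$.

The *monotone rank* $\mathrm{mr}(R)$ is the least dimension of a subspace that contains, for each $i$, a vector $f$ with $f_j>f_l$ for all $(j,l)\in\Omega_i$. Ties impose no constraint. By scaling, this is also the least rank at which the squared hinge loss can vanish.

**Binary approach:** One can instead fit the two 0/1 matrices $R^+=\mathbf 1[R=1]$ and $R^-=\mathbf 1[R=-1]$ separately. We define the *implicit rank* as

$$\mathrm{ir}(R)=\max\{\mathrm{mr}(R^+),\mathrm{mr}(R^-)\}.$$

Always $\mathrm{ir}(R)\le\mathrm{mr}(R)$, with equality if only two rating levels occur in $R$. We ask how large the gap can be with three.

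## 4. Proposed Construction

Each user's top and bottom items will occupy two thin adjacent slabs, and all other items get the middle rating. Fix an integer $d\ge30$ and put

$$T=n^2,\qquad \theta=n^{-2/(d-1)},\qquad \rho=\frac{\theta}{\ln^5n},\qquad \delta=\rho^3,\qquad\tau=\rho^4. \tag{1}$$

**Construction 1.**

1. Choose $u_1,\dots,u_T$ in the unit ball of $\mathbb R^{d-1}$ at pairwise distance at least $\theta$. Set $a_i=(1,u_i)/\sqrt{1+\|u_i\|^2}$.
2. Draw $g_1,\dots,g_n$ independently from $N(0,I_d)$, and set $z_{ij}=\langle a_i,g_j\rangle$.
3. Set $R_{ij}=\chi_\delta(z_{ij})$, where $\chi_\delta=\mathbf 1_{(0,\delta)}-\mathbf 1_{(-\delta,0)}$.

Step 1 is possible because, by volume, a maximal $\theta$-separated set has at least $\theta^{-(d-1)}=T$ points.

Both binary problems have small rank, since

$$R_{ij}=\pm1\iff q^\pm_{ij}:=\pm\delta z_{ij}-z_{ij}^2>0. \tag{2}$$

Each $q^\pm_{ij}$ is linear in the monomials of degree one and two in $g_j$. Hence $\mathrm{ir}(R)\le d(d+3)/2$.

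Moreover, the score $(q^+_{ij})_+-(q^-_{ij})_+$ has sign $R_{ij}$, so it orders every comparison correctly. Two small factorizations followed by a nonlinearity therefore fit the data exactly. We show next that a nonlinearity on the item features alone cannot do this.

## 5. Rank Complexity Analysis

Our plan is to show that, for any subspace of moderate dimension, most rating vectors are entrywise close to vectors orthogonal to it, once a few items have been reweighted. Complete proofs are in the appendix.

**Lower bound for a single factorization**

The first lemma turns such an orthogonality relation into a bound on the loss. It assumes no bound on the scores.

**Lemma 1.** *Let $S$ be a subspace containing the all-ones vector, let $C_i\neq\emptyset$, and let $0<\tau\le1/2$. Suppose that $\omega\in[0,1]^n$ and $\eta\in[-\tau,\tau]^n$ satisfy*

$$\sum_j\omega_j(R_{ij}-\eta_j)f_j=0\qquad\text{for all }f\in S. \tag{3}$$

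*Then every $f\in S$ satisfies*

$$\sum_{(j,l)\in\Omega_i}(1-f_j+f_l)_+\ \ge\ |C_i|\Big(\sum_{j\in Q_i}\omega_j-6\tau n\Big).$$

To obtain (3), we remove the low frequencies of $\chi_\delta$. Its two halves nearly cancel at those frequencies, so the ratings barely change. What remains is nearly uncorrelated between users.

**Lemma 2.** *There is an absolute constant $n_0$ such that for $n\ge n_0$ and $d\ge30$, with the parameters (1), Construction 1 has the following properties with probability at least $1/3$.*

*(i) $\delta n/2\le|Q_i|\le\delta n$ for every $i$.*

*(ii) There are $\psi_1,\dots,\psi_T\in\mathbb R^n$ with $\|R_i-\psi_i\|_\infty\le\tau/2$ such that, for every $v$ with $\|v\|_2^2\le\rho^9/56$, at most $\rho n$ users have $|\langle\psi_i,v\rangle|>\tau/2$.*

We will apply (ii) to the rows of a projection matrix. A known result makes all those rows short.

**Lemma 3** (Cohen et al., 2015, Lemma 1)**.** *For every subspace $S\subseteq\mathbb R^n$ and $\alpha>0$ there is $\omega\in[0,1]^n$, with at most $\dim(S)/\alpha$ entries different from 1, such that the orthogonal projection $\Pi$ onto $\mathrm{diag}(\omega)S$ has $\Pi_{jj}\le\alpha$ for all $j$.*

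Together the three lemmas give our main theorem.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $d\ge30$. Let $T$ and $\rho$ be as in (1), and let*

$$k_0=\frac{\rho^{13}n}{100}=\frac{n^{1-26/(d-1)}}{100\ln^{65}n}.$$

*There is $R\in\{-1,0,1\}^{T\times n}$ with $\mathrm{ir}(R)\le d(d+3)/2$ such that, for every subspace $S$ of dimension at most $k_0$, at least $(1-\rho)T$ users satisfy*

$$L_i(f)\ge1-15\rho\qquad\text{for all }f\in S\text{ and all admissible }\ell.$$

*In particular, $\mathrm{mr}(R)>k_0$.*

For fixed $\epsilon\in(0,1)$, take $d=\lceil30/\epsilon\rceil+1$. The implicit rank is then $O(1/\epsilon^2)$, and $k_0\ge n^{1-\epsilon}$ for large $n$. Taking $d=\lceil\ln n\rceil+1$ instead gives implicit rank $O(\log^2n)$ and $k_0=n/\mathrm{polylog}(n)$. We have not optimized the constants, and the statement is asymptotic.

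Replacing the rank constraint by a nuclear norm constraint does not avoid the bound.

**Corollary 1.** *Let $R$ be as in Theorem 1. Take any features $x_j\in\mathbb R^D$ with $\|x_j\|\le1$ and any $W\in\mathbb R^{D\times T}$ with $\|W\|_*\le\rho k_0\sqrt T$. Averaged over users, the scores $\langle w_i,x_j\rangle$ have hinge loss at least $1-25\rho$ and squared hinge loss at least $1-50\rho$.*

Cheng et al. state their gain in sample complexity for nuclear norm $O(\sqrt T)$. With $d=\lceil30/\epsilon\rceil+1$, the surrogate risk on our example stays at $1-o(1)$ up to norm $\sqrt T\,n^{1-\epsilon}$.

**Comparison with upper bounds**

A small implicit rank still gives some saving over the trivial rank $n$.

**Theorem 2.** *Fix $r\ge2$. Every $R\in\{-1,0,1\}^{T\times n}$ with $\mathrm{ir}(R)\le r$ has $\mathrm{mr}(R)=O_r(n^{1-1/r}\log^3n)$, whatever $T$ is. For fixed $d$, the matrices of Construction 1 have $\mathrm{mr}(R)=O_d(n^{1-1/d}\log^3n)$.*

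Our example therefore has monotone rank $n^{1-\Theta(1/d)}$ for fixed $d$. Over all matrices of fixed implicit rank $r$, the worst case lies between $n^{1-O(1/\sqrt r)}$ and $n^{1-1/r+o(1)}$.

**Comparison with sign rank bounds**

The rating $R_{ij}$ is a nondecreasing function of $1/z_{ij}$, and these values are almost surely finite and distinct. We have

$$\mathrm{sign}(1/z-t)=\mathrm{sign}(z-tz^2),\qquad \mathrm{sign}(1/z-1/z')=\mathrm{sign}\big(zz'(z'-z)\big).$$

Thus even for the full rankings by $1/z_{ij}$, the threshold matrix has sign rank $O(d^2)$ and the difference matrix has sign rank $O(d^3)$. The sign rank bounds of Lienkaemper (2024, Proposition 3.16) are only $O(d^3)$ here.

## 6. Examples of Small Implicit Rank

Theorem 1 needs a large constant implicit rank. For exact ordering, a polynomial gap appears much earlier.

**Construction 2.** Let $h\ge2$ and $n=h^3$. An item is a pair $(b,p)$ with a genre $b\in[h]$ and two attributes $p\in[h]^2$. There is one user for each genre and each split of the grid $[h]^2$ by a nonvertical line that avoids it. Within that genre, the user rates items above the line $1$ and items below it $-1$. All other genres are rated $0$.

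**Theorem 3.** *(a) Every three-level matrix with $\mathrm{ir}(R)\le1$ has $\mathrm{mr}(R)\le4$.*

*(b) Construction 2 has $\mathrm{ir}(R)\le2$ and $n^{1/3}/128-1\le\mathrm{mr}(R)\le3n^{1/3}$.*

So either binary problem can share two basic functions among all genres. For the ratings themselves, sharing saves at most a constant factor over giving each genre its own basic functions.

## 7. Conclusions

The low rank assumption for three-level ratings can be polynomially stronger than the same assumption for their binary problems. In the worst case, a single factorization needs nearly full rank to make appreciable progress on a convex pairwise loss, whatever the item features. On the same data, two small factorizations followed by a nonlinearity are exact.

These are worst-case constructions, and we make no claim about real rating data. Two questions remain open. One is whether the worst-case exponent approaches 1 at rate $1/\sqrt r$, at rate $1/r$, or in between. The other is whether a constant fraction of the comparisons must be misordered, which our loss bound does not imply.

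## References

Agarwal, M., Agrawal, V., Basu, S., Garg, A., and Shiragur, K. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

Alon, N., Moran, S., and Yehudayoff, A. Sign rank versus VC dimension. In *COLT*, 2016.

Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

Chazelle, B., Matoušek, J., and Sharir, M. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 13, 1995.

Cheng, M., Davidson, I., and Hsieh, C.-J. Extreme learning to rank via low rank assumption. In *ICML*, 2018.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015. arXiv:1408.5099.

Danzer, L. and Grünbaum, B. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Mathematische Zeitschrift*, 79, 1962.

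Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Frank, E. and Hall, M. A simple approach to ordinal classification. In *ECML*, 2001.

Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. In *CCC*, 2020.

Jayaram, R., Lin, H., Mirrokni, V., and Woodruff, D. P. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

Lienkaemper, C. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365, 2024.

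Park, D., Neeman, J., Zhang, J., Sanghavi, S., and Dhillon, I. S. Preference completion: Large-scale collaborative ranking from pairwise comparisons. In *ICML*, 2015.

Rendle, S., Freudenthaler, C., Gantner, Z., and Schmidt-Thieme, L. BPR: Bayesian personalized ranking from implicit feedback. In *UAI*, 2009.

Rudelson, M. and Vershynin, R. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. In *CISS*, 2006. arXiv:math/0602559.

Sherstov, A. A. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

Weller, O., Boratko, M., Naim, I., and Lee, J. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

## Appendix

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\hat\chi(\xi)=\int\chi(z)e^{-\mathrm i\xi z}dz$. For every $\delta>0$,

$$|\hat\chi_\delta(\xi)|=2\Big|\int_0^\delta\sin(\xi z)\,dz\Big|\le\delta^2|\xi|. \tag{4}$$

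Since $d\ge30$, we have $n^{-2/29}\ln^{-5}n\le\rho\le\ln^{-5}n$. All asymptotic estimates in Appendices B–D are therefore uniform in $d$, and $k_0\to\infty$ uniformly.

### A. Proof of Lemma 1

Drop the index $i$, and let $\mathbb E_l$ denote the average over $l\in C$. Adding a constant to $f$ keeps it in $S$ and preserves the loss. So assume $\mathbb E_lf_l=0$, and put $M=\mathbb E_l|f_l|$.

For $j\in Q$, define

$$H_j=\mathbb E_l\big(1-R_jf_j+R_jf_l\big)_+,\qquad \lambda_j=\frac{\omega_j(1-R_j\eta_j)}{1+\tau}\in[0,1].$$

The comparisons between $Q$ and $C$ have total hinge loss $|C|\sum_{j\in Q}H_j$. Also,

$$\Lambda:=\sum_{j\in Q}\lambda_j\ge\frac{1-\tau}{1+\tau}\sum_{j\in Q}\omega_j\ge\sum_{j\in Q}\omega_j-2\tau n.$$

It thus suffices to prove $\sum_{j\in Q}H_j\ge\Lambda-4\tau n$. This is trivial unless $\Lambda>4\tau n$, which we now assume.

For $j\in Q$ we have $\omega_j(R_j-\eta_j)=(1+\tau)\lambda_jR_j$. Hence (3) gives

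$$\sum_{j\in Q}\lambda_jR_jf_j=\frac1{1+\tau}\sum_{l\in C}\omega_l\eta_lf_l\le\tau nM. \tag{5}$$

Let $\sigma_l=\frac12(\mathrm{sign}f_l-\mathbb E_{l'}\mathrm{sign}f_{l'})$. Then $|\sigma_l|\le1$, $\mathbb E_l\sigma_l=0$ and $\mathbb E_l\sigma_lf_l=M/2$. Put $\kappa=2\tau n/\Lambda<1/2$, so that $1-\kappa+\kappa R_j\sigma_l\in[0,1]$. Since $t_+\ge ct$ for all $c\in[0,1]$,

$$H_j\ge\mathbb E_l\big[(1-\kappa+\kappa R_j\sigma_l)(1-R_jf_j+R_jf_l)\big]=(1-\kappa)(1-R_jf_j)+\frac{\kappa M}2.$$

Multiply by $\lambda_j$, sum over $Q$, and use (5):

$$\sum_{j\in Q}H_j\ge\sum_{j\in Q}\lambda_jH_j\ge(1-\kappa)\Lambda-\tau nM+\frac{\kappa\Lambda M}2=\Lambda-2\tau n.\qquad\blacksquare$$

### B. Proof of Lemma 2

**Sizes.** Each $|Q_i|$ is binomial, with mean between $0.7\delta n$ and $0.8\delta n$ for large $n$. Since $\delta n\ge n^{23/29}\ln^{-15}n$, Chernoff's inequality and a union bound over the $n^2$ users give (i) with probability $1-o(1)$.

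**Removing low frequencies.** Define the real functions

$$\phi(z)=\frac1{2\pi}\int_{|\xi|\le1/\rho}\hat\chi_\delta(\xi)e^{\mathrm i\xi z}d\xi,\qquad\psi=\chi_\delta-\phi,$$

and set $\psi_i=(\psi(z_{ij}))_{j\le n}$. By (4), $|\phi|\le\delta^2/(2\pi\rho^2)\le\tau/2$. Hence $\|R_i-\psi_i\|_\infty\le\tau/2$ and $|\psi|\le2$.

The function $\psi$ is in $L^2(\mathbb R)$, and its transform is $\hat\chi_\delta$ restricted to $|\xi|>1/\rho$. For $Y\sim N(\mu,\sigma^2)$, Plancherel's identity and (4) give

$$|\mathbb E\psi(Y)|\le\frac{\delta^2}\pi\int_{1/\rho}^\infty\xi e^{-\sigma^2\xi^2/2}d\xi=\frac{\delta^2}{\pi\sigma^2}e^{-\sigma^2/(2\rho^2)}. \tag{6}$$

If $\sigma\ge\theta/2$, then $\sigma/\rho\ge\frac12\ln^5n$, and (6) is at most $n^{-2}$ for large $n$.

**Correlations between users.** Let $y_j=(\psi(z_{ij}))_{i\le T}$. These vectors are independent and identically distributed. Put $\Gamma=\mathbb E\,y_jy_j^\top$. For $i\neq i'$, the law of $z_{i'j}$ given $z_{ij}$ is Gaussian with variance

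$$1-\langle a_i,a_{i'}\rangle^2=\frac{\|u_i-u_{i'}\|^2+\|u_i\|^2\|u_{i'}\|^2-\langle u_i,u_{i'}\rangle^2}{(1+\|u_i\|^2)(1+\|u_{i'}\|^2)}\ge\frac{\theta^2}4.$$

By (6), $|\Gamma_{ii'}|\le2/T$. Also $\Gamma_{ii}\le4$, so the absolute row sums give $\|\Gamma\|\le6$.

**Passing to the sampled items.** We use Lemma 3.5 of Rudelson & Vershynin (2006). Let $y_1,\dots,y_n\in\mathbb R^T$ be fixed vectors with $n\le T$ and $\|y_j\|_\infty\le2$. Write $y^I$ for the restriction of $y$ to $I\subseteq[T]$, and for $2\le s\le n$ put

$$Z=\max_{|I|\le s}\Big\|\sum_jy_j^I(y_j^I)^\top\Big\|.$$

The lemma states that, for independent uniform signs $\varepsilon_j$,

$$\mathbb E_\varepsilon\max_{|I|\le s}\Big\|\sum_j\varepsilon_jy_j^I(y_j^I)^\top\Big\|\le K\sqrt Z,\qquad K=O\big(\sqrt s\,\log s\sqrt{\log T\log n}\big).$$

Take $s=\lceil\rho n\rceil$, so that $K^2=O(\rho n\ln^4n)=O(n/\ln n)$. For our random $y_j$, the triangle inequality, symmetrization and Jensen's inequality give

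$$\mathbb EZ\le n\|\Gamma\|+2K\sqrt{\mathbb EZ}.$$

Thus $\mathbb EZ\le7n$ for large $n$. By Markov's inequality, $Z\le14n$ with probability at least $1/2$.

On this event, suppose that $\|v\|^2\le\rho^9/56$ and that $|\langle\psi_i,v\rangle|>\tau/2$ for all $i$ in a set $I$ of size $s$. The matrix with rows $\psi_i$, $i\in I$, has columns $y_j^I$, so its squared norm is at most $Z$. Therefore

$$\frac{s\tau^2}4<\sum_{i\in I}\langle\psi_i,v\rangle^2\le14n\cdot\frac{\rho^9}{56}=\frac{\rho n\tau^2}4,$$

which contradicts $s\ge\rho n$. So there are at most $s-1\le\rho n$ such users. Both (i) and (ii) hold with probability at least $1/2-o(1)$. $\blacksquare$

### C. Proof of Theorem 1

Fix an outcome of Construction 1 that satisfies Lemma 2. The bound on $\mathrm{ir}(R)$ follows from (2).

It is enough to treat the hinge loss. Indeed, if $-c$ is a subgradient of an admissible $\ell$ at zero, then $\ell(t)\ge(1-ct)_+$. So the $\ell$-loss of $f\in S$ is at least the hinge loss of $cf\in S$.

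Add the all-ones vector to $S$. For large $n$, the dimension is now at most $k_0+1\le\rho^{13}n/56$. Apply Lemma 3 with $\alpha=\rho^9/56$ to obtain $\omega$ and $\Pi$. At most $\tau n$ of the weights differ from 1.

Row $j$ of $\Pi$ has squared norm $\Pi_{jj}\le\alpha$. Applying Lemma 2(ii) to each of the $n$ rows shows that all but $\rho n^2=\rho T$ users satisfy

$$\|\Pi\psi_i\|_\infty\le\tau/2.$$

For such a user, put $\eta=R_i-\psi_i+\Pi\psi_i$. Then $\|\eta\|_\infty\le\tau$, and $R_i-\eta=\psi_i-\Pi\psi_i$ is orthogonal to $\mathrm{diag}(\omega)S$. This is condition (3).

We have $\sum_{j\in Q_i}\omega_j\ge|Q_i|-\tau n$ and $|\Omega_i|=|Q_i||C_i|+|A_i||B_i|\le n|Q_i|$. Lemma 1 and Lemma 2(i) now give, for every $f\in S$,

$$L_i(f)\ge\frac{|C_i|}n\Big(1-\frac{7\tau n}{|Q_i|}\Big)\ge(1-\rho^3)(1-14\rho)\ge1-15\rho.\qquad\blacksquare$$

### D. Proof of Corollary 1

Let $m=\lfloor k_0/2\rfloor$, which is at least $k_0/3$ for large $n$. Write $W=W_m+E$, where $W_m$ keeps the $m$ largest singular values. The singular values of $E$ are at most $\|W\|_*/m$, so $\|E\|_F^2\le\|W\|_*^2/m$.

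Let $G\in\mathbb R^{m\times D}$ have independent $N(0,1/m)$ entries, and put $W'=W_m+G^\top GE$. This matrix always has rank at most $k_0$. By Theorem 1, its average hinge loss is at least $(1-\rho)(1-15\rho)\ge1-16\rho$.

For a column $e_i$ of $E$ and a difference $x=x_j-x_l$,

$$\mathbb E\langle w_i'-w_i,x\rangle^2=\frac{\|e_i\|^2\|x\|^2+\langle e_i,x\rangle^2}m\le\frac{8\|e_i\|^2}m.$$

The hinge loss is 1-Lipschitz. The average losses of $W$ and $W'$ therefore differ in expectation by at most

$$\frac1T\sum_i\sqrt{\frac8m}\,\|e_i\|\le\sqrt{\frac8{mT}}\,\|E\|_F\le\frac{\sqrt8\,\|W\|_*}{m\sqrt T}\le9\rho.$$

So $W$ has average hinge loss at least $1-25\rho$. By Jensen's inequality, its average squared hinge loss is at least $(1-25\rho)^2\ge1-50\rho$. $\blacksquare$

### E. Proof of Theorem 2

We use two standard results.

- For fixed $r\ge2$, any $n$ points in $\mathbb R^r$ can be ordered so that every halfspace separates $O_r(n^{1-1/r})$ consecutive pairs (Chazelle & Welzl, 1989).
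- For any $N$ vectors and $0<\gamma<1$, some linear map to dimension $O(\gamma^{-2}\log N)$ changes each inner product $\langle p,q\rangle$ among them by at most $\gamma\|p\|\|q\|$ (Johnson & Lindenstrauss, 1984).

If $\mathrm{mr}(R^+)\le r$, the values of the basic functions place the items in $\mathbb R^r$ so that each $A_i$ is cut out by a halfspace. In the ordering above, $A_i$ is a disjoint union of $O_r(n^{1-1/r})$ intervals, and hence of $O_r(n^{1-1/r}\log n)$ dyadic intervals. Each item lies in $O(\log n)$ dyadic intervals. The same holds for the sets $B_i$ in a second ordering.

Index coordinates by the dyadic intervals of both orderings. Let $q_j$ indicate the intervals containing item $j$. Let $p_i$ equal $1$ on the intervals used for $A_i$, $-1$ on those used for $B_i$, and $0$ elsewhere. Then

$$R_{ij}=\langle p_i,q_j\rangle,\qquad\|p_i\|^2\|q_j\|^2=O_r(n^{1-1/r}\log^2n).$$

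Halfspaces cut out only $n^{O(r)}$ subsets, so there are $n^{O(r)}$ distinct users. A linear map to dimension $O_r(n^{1-1/r}\log^3n)$ therefore preserves all these inner products within $1/3$. The resulting scores order every comparison correctly.

In Construction 1, each $A_i$ and $B_i$ is cut out by an intersection of two halfspaces in $\mathbb R^d$. This at most doubles the number of separated consecutive pairs, so the same argument applies with $d$ in place of $r$. $\blacksquare$

### F. Proof of Theorem 3

**Part (a).** If $\mathrm{mr}(R^+)\le1$, there is an ordering $\pi:[n]\to[n]$ in which every $A_i$ is a prefix or a suffix, possibly empty. A positive multiple of $9^{\pi(j)}$ or of $9^{-\pi(j)}$ is then at least $3$ on $A_i$ and at most $1/3$ elsewhere. Build such a function for $B_i$ from a second ordering, and subtract it. The difference is at least $8/3$ on $A_i$, at most $-8/3$ on $B_i$, and in $[-1/3,1/3]$ on $C_i$. All these differences lie in the span of four functions.

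**Part (b), upper bounds.** Give item $(b,p)$ the two features

$$X=b+\varepsilon p_1,\qquad Y=b^2+2b\varepsilon p_1-\varepsilon^2p_2.$$

For a user with genre $b_0$ and line $p_2=up_1+v$, consider the affine function

$$-Y+2b_0X-b_0^2-\varepsilon u(X-b_0)-\varepsilon^2v.$$

On genre $b_0$ it equals $\varepsilon^2(p_2-up_1-v)$. On any other genre it equals $-(b-b_0)^2+O(\varepsilon)$. There are finitely many users, so for small $\varepsilon>0$ each user's function is positive exactly on $A_i$. Constant terms do not affect comparisons, so $\mathrm{mr}(R^+)\le2$. Changing the signs of $p_2$, $u$ and $v$ gives $\mathrm{mr}(R^-)\le2$.

The score that equals $p_2-up_1-v$ on genre $b_0$ and zero elsewhere orders all of the user's comparisons. These scores span at most $3h$ dimensions, so $\mathrm{mr}(R)\le3h$.

**Part (b), lower bound.** Take a subspace that attains $\mathrm{mr}(R)$, add the all-ones vector, and call the result $S$. We show that $k=\dim S$ is at least $h/128$. We may assume $k\le h/2$.

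By shifting and scaling, each user has a vector $f\in S$ with $f\ge1$ on $A_i$, $f\le-1$ on $B_i$, and $|f|\le1$ on $C_i$.

Let $\Pi$ be the orthogonal projection onto $S$. Its trace is $k$, so for some genre $b$ the diagonal block $\Pi_b$ has trace at most $k/h\le1/2$. Every $f\in S$ then satisfies $\|f|_b\|^2\le\|\Pi_b\|\,\|f\|^2\le\|f\|^2/2$, where $f|_b$ is the restriction to genre $b$. For the normalized vector of any user of this genre, it follows that

$$\|f\|^2\le2\,\|f|_{C_i}\|^2\le2h^3. \tag{7}$$

Draw $a\sim N(0,I_2)$ and, independently, $c$ uniformly from $[-4h,4h]$. Let $\zeta\in\mathbb R^n$ vanish outside genre $b$ and equal $\chi_1(\langle a,p\rangle-c)$ at $(b,p)$. Almost surely, the line $\langle a,p\rangle=c$ is nonvertical and avoids the grid. The nonzero entries of $\zeta$ then agree with the ratings of the corresponding user, up to one overall sign. For that user's vector $f$, (7) gives

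$$\|\zeta\|_1\le|\langle\zeta,f\rangle|=|\langle\Pi\zeta,f\rangle|\le\sqrt{2h^3}\,\|\Pi\zeta\|. \tag{8}$$

We bound the expectations of both sides. Since $\|p\|^2\le2h^2$, Chebyshev's inequality gives $|\langle a,p\rangle|\le3h$ with probability at least $1/2$. Given such an $a$, the entry of $\zeta$ at $(b,p)$ is nonzero with probability $1/(4h)$. Hence $\mathbb E\|\zeta\|_1\ge h/8$.

Extending the integral over $c$ to all of $\mathbb R$ adds a positive semidefinite matrix. So $\mathbb E[\zeta|_b\,\zeta|_b^\top]\preceq J/(8h)$, where, by Plancherel's identity,

$$J_{pp'}=\mathbb E_a\int_{\mathbb R}\chi_1(\langle a,p\rangle-c)\chi_1(\langle a,p'\rangle-c)\,dc=\frac1{2\pi}\int_{\mathbb R}|\hat\chi_1(\xi)|^2e^{-\xi^2\|p-p'\|^2/2}d\xi.$$

We have $J_{pp}=2$. For $p\ne p'$, (4) gives $0\le J_{pp'}\le(2\pi)^{-1/2}\|p-p'\|^{-3}$. At most $8t$ grid points lie at $\ell_\infty$-distance $t$ from $p$, so each row sum of $J$ is at most

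$$2+\frac8{\sqrt{2\pi}}\sum_{t\ge1}t^{-2}<8.$$

Therefore $\mathbb E\|\Pi\zeta\|^2\le\mathrm{tr}(\Pi_b)/h\le k/h^2$. Taking expectations in (8) yields $h/8\le\sqrt{2hk}$, that is, $k\ge h/128$. Since $k\le\mathrm{mr}(R)+1$, the bound follows. $\blacksquare$
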